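# Polynomial Sample-size Growth Is Necessary for Fixed-step Gradient Tracking over Randomly Disconnected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Yi, Chen and Hong showed that distributed stochastic gradient tracking with small fixed step-sizes converges almost surely over i.i.d. doubly stochastic networks if the sample sizes satisfy $\sum_k 1/N(k)<\infty$. This paper studies how far that condition can be relaxed for $L$-smooth, strongly convex problems with bounded gradient noise, where a single agent needs only $N(k)/\ln k\to\infty$.

For networks whose self-weights and active link weights are bounded below, we prove a dichotomy. If the graph is connected with probability one, the single-agent condition suffices for small step-sizes. Otherwise, for every choice of fixed step-sizes, there are $\theta>0$ and a scalar quadratic problem with two-point noise on which the iterates are almost surely unbounded whenever $N(k)=\mathcal O(k^\theta)$. For a small common step-size $\alpha$, the critical exponent is $\alpha L/\ln(1/q)$ up to factors depending on the network size and the weight bound, where $q$ is the failure probability of the least reliable cut.

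Over all networks with mean-square mixing parameter at most $\rho$, the worst critical exponent is $(1+o(1))\sqrt{2\alpha L}/\ln(1/\rho)$ as $\alpha\to0$. Over lazy networks of $n$ agents, with $\rho\ge3/4$ and $\alpha$ small, it has order $\min\{n\alpha L,(\alpha L)^{2/3}\}/\ln(1/\rho)$. The same bounds govern the power of the inverse failure probability in the worst-case oracle complexity.

## I. Introduction

In distributed stochastic optimization, networked agents minimize the average of their local costs using sampled gradients and messages from their neighbors. Gradient tracking [2], [3] is a standard method for this task, because it reaches the exact solution with fixed step-sizes when the gradients are exact. With noisy gradients and a constant sample size, it reaches only a neighborhood of the solution [4].

Lei, Yi, Chen and Hong [1] recovered exact convergence by averaging $N(k)$ sampled gradients at iteration $k$. For convex costs, noise of bounded variance and i.i.d. doubly stochastic networks, they proved almost sure convergence with small, uncoordinated, fixed step-sizes provided that $\sum_k1/N(k)<\infty$. This requires superlinear growth of the sample size. In contrast, a single agent with a strongly convex cost and bounded noise needs only $N(k)/\ln k\to\infty$, by Hoeffding's inequality. *The question is whether polynomial growth is needed only because the noise may have heavy tails, or whether the random network itself makes it necessary.*

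Other analyses of stochastic gradient tracking leave this question open. Refined bounds in expectation are available for fixed networks [5], deterministic switching [6], and random networks that contract in expectation over a window [7]. Adaptive sampling with randomized communication is studied in [8]. The closest tail estimates are those of Armacki, Cai and Sayed [9], who obtained logarithmic dependence on the failure probability for an adapt-then-combine variant with light-tailed noise. Their network is fixed.

Random linear recursions are known to produce power-law tails from light-tailed inputs [10]. In decentralized stochastic gradient descent, this was shown in [11], where the multiplicative randomness comes from the data and the network is fixed. Wang and Elia [12] found Lévy flights in averaging with delays and fading links when mean-square stability is lost. Bajović et al. [13] showed that a minimum cut determines the large deviation rate of plain random averaging. To our knowledge, the sample growth that network randomness forces on gradient tracking has not been identified.

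We study the algorithm of [1] for smooth, strongly convex problems with bounded noise. Let $\theta^*$ be the critical exponent above which $N(k)\ge(k+1)^\theta$ guarantees almost sure convergence. Our results are as follows.

- Suppose the self-weights and the active link weights are bounded below. If the graph is almost surely connected, then $N(k)/\ln k\to\infty$ suffices for small step-sizes. If it is disconnected with any positive probability, then $\theta^*>0$ for all fixed step-sizes. For small step-sizes, we bound $\theta^*$ on both sides in terms of the least reliable cut (Theorem 1).
- For a small common step-size, we find the worst $\theta^*$ over networks with a given mixing parameter, including the leading constant (Theorem 2). For lazy networks and mixing bounds $\rho\ge3/4$, we find it up to absolute constants, uniformly in the number of agents (Theorem 3).
- The same exponents bound the worst-case oracle complexity at accuracy $\epsilon$ and failure probability $p$. The bounds have the form $\epsilon^{-2}p^{-\theta}$, with the lower bound holding along a sequence $p\to0$ (Theorem 4).

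The counterexamples satisfy the assumptions of [1], and for small step-sizes their iterates converge in mean square whenever $N(k)\to\infty$. The obstruction is therefore invisible to bounds in expectation. In the other direction, bounded noise and a small step-size permit an arbitrarily small polynomial growth rate. This remains true for merely convex costs with a bounded solution set (Corollary 1).

Section II states the problem and the algorithm. Section III treats a given network, and Section IV gives the worst-case exponents and the complexity bounds. Section V contains examples, and Section VI concludes. The proofs are in the Appendices.

*Notations.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\operatorname{spr}(\cdot)$ for the spectral radius, and $\|\cdot\|_{L^s}$ for the $L^s$ norm of a random variable. The all-ones vector is $\mathbf 1$, the indicator vector of a set $S$ is $\mathbf 1_S$, and $J=\mathbf 1\mathbf 1^T/n$. For $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, let $\bar x=\frac1n\sum_ix_i$ and $\tilde x=x-\mathbf 1\otimes\bar x$. Let $|x|_1=\frac1n\sum_i\|x_i\|$ and $|x|_2=\|x\|/\sqrt n$, so that $|x|_1\le|x|_2$. We abbreviate $(A\otimes I_d)x$ to $Ax$. Positive constants $c,C$ may change between lines and do not depend on the iteration index.

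## II. Problem Statement and Distributed Algorithm

### A. Problem formulation

The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, solve
$$
\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E[h_i(x,\xi_i)].\tag{1}
$$
At time $k$ they communicate through a matrix $A(k)=[a_{ij}(k)]$. By a *network* we mean the law of $A(0)$. Assumptions 1–3 are in force unless stated otherwise.

**Assumption 1.** The matrices $A(k)$ are i.i.d., nonnegative, doubly stochastic and independent of all gradient samples. Moreover,
$$\rho_1\triangleq\|\mathbb E[A(0)^TA(0)]-J\|^{1/2}<1.$$

This is the mixing parameter of [1]. For matrices with positive diagonals, $\rho_1<1$ is equivalent to strong connectivity of the mean graph.

**Assumption 2.** Each $f_i$ is convex with an $L$-Lipschitz gradient. The function $F$ is $\eta$-strongly convex for some $\eta>0$, with minimizer $x^*$ and minimum $F^*$.

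**Assumption 3.** The sampled gradients are unbiased, and there is $\nu>0$ such that $\|\nabla_xh_i(x,\xi_i)-\nabla f_i(x)\|\le\nu$ a.s. for all $i$ and $x$.

The following standard condition is used only where it is named.

**Assumption 4.** There is $\delta>0$ such that, almost surely, every diagonal entry and every positive entry of $A(0)$ is at least $\delta$.

For $\emptyset\ne S\subsetneq\mathcal V$, let $\mathcal C_S$ be the set of matrices with no edge between $S$ and its complement. Define
$$
q_S=\mathbb P(A(0)\in\mathcal C_S),\qquad q=\max_Sq_S.
$$
Assumption 1 gives $q<1$. A doubly stochastic matrix carries equal weight in the two directions across a cut. Hence $q=0$ exactly when the graph of $A(0)$ is almost surely strongly connected.

### B. The algorithm and its critical exponent

Let $\tilde g_i(k)$ be the average of $N(k)$ fresh independent samples of $\nabla_xh_i(x_i(k),\xi_i)$, drawn independently across agents. The sample sizes and the initial point are deterministic.

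**Algorithm 1** ([1]). Set $y_i(0)=\tilde g_i(0)$. For $k\ge0$, agent $i$ uses a fixed step-size $\alpha_i>0$ to compute
$$
\begin{aligned}
x_i(k+1)&=\sum_ja_{ij}(k)x_j(k)-\alpha_iy_i(k),\\
y_i(k+1)&=\sum_ja_{ij}(k)y_j(k)+\tilde g_i(k+1)-\tilde g_i(k).
\end{aligned}\tag{2}
$$

Let $\boldsymbol\alpha=\operatorname{diag}(\alpha_i)$, and let $\alpha_{\min}$, $\bar\alpha$, $\alpha_{\max}$ be the smallest, average and largest step-size. Put
$$\beta=\alpha_{\max}L,\qquad\chi=\alpha_{\max}/\bar\alpha.$$

**Definition 1.** Fix the network, the step-sizes and $L$. Call $\theta>0$ *sufficient* if $x_i(k)\to x^*$ a.s. for all $i$, for every problem satisfying Assumptions 2–3, every initial point, and every schedule with $N(k)\ge(k+1)^\theta$. The *critical exponent* $\theta^*$ is the infimum of the sufficient exponents.

## III. Almost Sure Convergence over a Given Network

We first give one criterion for divergence and one for convergence. We then combine them for an arbitrary network satisfying Assumption 4.

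### A. Preliminary lemmas

Let $\nabla f(x)$ stack the vectors $\nabla f_i(x_i)$. Define the noise $w(k)=\tilde g(k)-\nabla f(x(k))$ and let $v(k)=y(k)-w(k)$. Then $v(0)=\nabla f(x(0))$, and (2) becomes
$$
\begin{aligned}
x(k+1)&=A(k)x(k)-\boldsymbol\alpha\big(v(k)+w(k)\big),\\
v(k+1)&=A(k)v(k)+\nabla f(x(k+1))-\nabla f(x(k))+(A(k)-I)w(k).
\end{aligned}\tag{3}
$$
The state $z(k)=(x(k),v(k))$ is measurable with respect to the $\sigma$-field $\mathcal F(k)$ generated by the matrices and samples of times before $k$.

All our counterexamples have $d=1$ and
$$
h_i(x,\xi_i)=\tfrac12b_ix^2+\xi_ix,\qquad0<b_i\le L,\qquad\mathbb P(\xi_i=\pm\nu)=\tfrac12.\tag{4}
$$
Here $x^*=0$. With $H=\operatorname{diag}(b_i)$, the recursion is $z(k+1)=M(A(k))z(k)+Q(A(k))w(k)$, where
$$
M(A)=\begin{pmatrix}A&-\boldsymbol\alpha\\H(A-I)&A-H\boldsymbol\alpha\end{pmatrix},\qquad
Q(A)=(M(A)-I)\begin{pmatrix}0\\I\end{pmatrix}.\tag{5}
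$$

The first lemma reduces almost sure divergence to the spectral radius of one deterministic matrix. The underlying mechanism is that of Kesten [10], but no irreducibility or stationarity is required.

**Lemma 1.** Consider problem (4). Let $\mathcal A_1,\dots,\mathcal A_m$ be measurable sets of matrices with $p_0\triangleq\prod_j\mathbb P(A(0)\in\mathcal A_j)>0$. Define
$$B_j=\mathbb E[A(0)\mid A(0)\in\mathcal A_j],\qquad\Pi=M(B_m)\cdots M(B_1).$$
Suppose that $\theta\in(0,2)$ and
$$p_0^{\theta/2}\operatorname{spr}(\Pi)>1.\tag{6}$$
Then $\sup_k\|x(k)\|=\infty$ a.s. for every initial point and every schedule $N(k)=\mathcal O(k^\theta)$. In particular, $\theta^*\ge\theta$.

*Proof.* See Appendix A.A.

For the upper bounds, we measure disagreement by the seminorm
$$G(x)=\frac1{n^2}\sum_{i,j}\|x_i-x_j\|,$$
which satisfies $|\tilde x|_1\le G(x)\le2|x|_1$. For $d=1$ it is a weighted sum of order statistics. Lyapunov functions of that kind, and bounds on the total motion of averaging dynamics, appear in [14], [15]. For $s\in[2,\infty]$, define
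$$
\gamma_s=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\|G(A(0)\mathbf 1_S)\|_{L^s}}{G(\mathbf 1_S)}.
$$

**Lemma 2.** The following hold for every $x\in\mathbb R^{nd}$.

(i) $\|G(A(0)x)\|_{L^s}\le\gamma_sG(x)$.

(ii) If $A$ is doubly stochastic with all $a_{ii}\ge\delta$, then $|Ax-x|_1\le\frac n{2\delta}\big(G(x)-G(Ax)\big)$.

(iii) For $s<\infty$, we have $\gamma_s^s\le\rho_1^2+e^{-s/n}$.

(iv) Under Assumption 4, we have $\gamma_s^s\le q+e^{-8\delta^2s/n^2}$ for $s<\infty$. If also $q=0$, then $\gamma_\infty\le1-8\delta^2/n^2$.

*Proof.* See Appendix A.B.

We call a network *lazy* if $a_{ii}(0)\ge1/2$ a.s. for all $i$.

**Lemma 3.** Let $s\in[2,\infty]$, and suppose that one of the following holds:

- (C1) the step-sizes are equal and $\rho_1^{2/s}+\sqrt{2\beta}+2\beta<1$;
- (C2) the step-sizes are equal, the network is lazy, and $\rho_1^{2/s}+2\beta^{2/3}+4\beta<1$;
- (C3) all $a_{ii}(0)\ge\delta>0$ a.s. and $\gamma_s+20\chi n\beta/\delta<1$.

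If $s<\infty$, then every $x_i(k)$ converges to $x^*$ in mean square whenever $N(k)\to\infty$, and almost surely whenever $\sum_kN(k)^{-s/2}<\infty$. In particular, $\theta^*\le2/s$.

If $s=\infty$, then almost sure convergence holds whenever $N(k)/\ln k\to\infty$.

*Proof.* See Appendix A.C.

### B. Logarithmic or polynomial growth

**Theorem 1.** Suppose Assumption 4 holds.

(i) If $q=0$ and $\beta<2\delta^3/(5\chi n^3)$, then $x_i(k)\to x^*$ a.s. for all $i$ whenever $N(k)/\ln k\to\infty$.

(ii) If $q>0$, then for every choice of step-sizes there are $\theta>0$ and a problem of the form (4) such that
$$\sup_k\|x(k)\|=\infty\quad\text{a.s.}$$
for every initial point and every schedule $N(k)=\mathcal O(k^\theta)$.

(iii) If $q>0$, there is $\beta_0>0$, depending on the network and the ratios $\alpha_i/\alpha_{\min}$, such that for $\beta\le\beta_0$,
$$
\frac1{4n}\cdot\frac{\alpha_{\min}L}{\ln(1/q)}\le\theta^*\le\frac{41\chi n}{\delta}\cdot\frac{\alpha_{\max}L}{\ln(1/q)}.\tag{7}
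$$

*Proof.* See Appendix A.D.

**Remark 1.** The ratio of the two bounds in (7) depends only on $n$, $\delta$ and the step-size ratios. It does not depend on the probabilities of the graphs.

Informally, the lower bound arises as follows. While a cut is down, agents with nearly flat costs keep following an outdated tracker. After order $1/\beta$ steps, the network average has overshot the optimum by more than three times its initial error. By time $k$, order $\ln k$ such overshoots will at some point have occurred in succession, which multiplies the sampling noise by a power of $k$.

The tracker is essential to this effect. On problem (4) with $\beta\le1$, the untracked recursion $x(k+1)=A(k)(x(k)-\boldsymbol\alpha\tilde g(k))$ is bounded on every path, because $\|A(k)(I-\boldsymbol\alpha H)\|\le1-\min_i\alpha_ib_i$.

The upper bounds extend to merely convex costs with a bounded solution set, at the price of at most a factor two in the exponent.

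**Corollary 1.** Replace strong convexity of $F$ by the requirement that its set of minimizers is nonempty and bounded. Suppose that one of (C1)–(C3) holds. If $s<\infty$, assume $\sum_kN(k)^{-(s+2)/4}<\infty$. If $s=\infty$, assume $N(k)/\ln k\to\infty$. Then $\tilde x(k)\to0$ and $F(\bar x(k))\to F^*$ a.s.

*Proof.* See Appendix A.E.

## IV. Worst-case Exponents and Complexity

The step-size conditions of [1] depend on the network through $\rho_1$. We now determine the sample growth that can be guaranteed from this parameter, and then turn to oracle complexity.

### A. Sharp exponents for a given mixing parameter

In this subsection $\alpha_i\equiv\alpha$, so $\beta=\alpha L$. For $\rho\in(0,1)$, let $\theta_{\rm all}(n,\rho,\beta)$ be the supremum of $\theta^*$ over all $n$-agent networks with $\rho_1\le\rho$. Let $\theta_{\rm lazy}(n,\rho,\beta)$ be the same supremum over lazy networks.

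**Theorem 2.** If $n\ge2$ and $\sqrt{2\beta}+2\beta<1-\rho$, then
$$
\frac{\ln(1+\sqrt{2\beta})}{\ln(1/\rho)}\le\theta_{\rm all}(n,\rho,\beta)\le\frac{-\ln(1-\sqrt{2\beta}-2\beta)}{\ln(1/\rho)}.\tag{8}
$$
Consequently, as $\beta\to0$,
$$\theta_{\rm all}=\big(1+\mathcal O(\sqrt\beta)\big)\frac{\sqrt{2\alpha L}}{\ln(1/\rho)}.$$
If instead $\rho(1+\sqrt{2\beta})>1$, then $\theta_{\rm all}>1$.

*Proof.* See Appendix B.A.

**Remark 2.** The condition $\sum_k1/N(k)<\infty$ corresponds to the exponent one. By Theorem 2, the worst-case exponent crosses one at $\alpha L=(\frac12+o(1))(1-\rho)^2$ as $\rho\to1$. At that step-size, bounded noise gives no improvement in the exponent. Below it, the exponent decreases only like $\sqrt\alpha$.

The extremal network for Theorem 2 lets two agents swap their states. Laziness excludes swaps and changes the order of the exponent.

**Theorem 3.** For every $\rho\in[3/4,1)$ there is $\beta_0(\rho)>0$ such that, for all $n\ge2$ and $\beta\le\beta_0(\rho)$,
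$$
10^{-4}\,\frac{\min\{n\beta,\beta^{2/3}\}}{\ln(1/\rho)}\le\theta_{\rm lazy}(n,\rho,\beta)\le41\,\frac{\min\{n\beta,\beta^{2/3}\}}{\ln(1/\rho)}.\tag{9}
$$

*Proof.* See Appendix B.B.

### B. Complexity analysis

We use the high-probability versions of the complexity measures in [1]. For $\epsilon,p\in(0,1/2)$, let $K(\epsilon,p)$ be the least $K$ such that
$$\mathbb P\big(\|x(k)-\mathbf 1\otimes x^*\|>\epsilon\big)\le p\quad\text{for all }k\ge K.$$
The oracle complexity is $\mathrm{OC}(\epsilon,p)=\sum_{k=0}^{K(\epsilon,p)}N(k)$. Both quantities are infinite if no such $K$ exists.

**Theorem 4.** (i) Under the hypotheses of Lemma 1, there are $c>0$ and a sequence $p_l\to0$ such that, for every schedule, every $\epsilon$ and every $l$,
$$\mathrm{OC}(\epsilon,p_l)\ge c\,\epsilon^{-2}p_l^{-\theta}.$$

(ii) Suppose that one of (C1)–(C3) holds, and take $N(k)=\lceil\tau^{-k}\rceil$ with $\tau<1$ sufficiently close to one, depending on the problem. Then $K(\epsilon,p)=\mathcal O(\ln\frac1{\epsilon p})$ and
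$$
\mathrm{OC}(\epsilon,p)=\begin{cases}\mathcal O(\epsilon^{-2}p^{-2/s}),&s<\infty,\\ \mathcal O(\epsilon^{-2}\ln(1/p)),&s=\infty.\end{cases}
$$

*Proof.* See Appendix B.C.

**Remark 3.** All lower bounds in (7)–(9) come from Lemma 1, and all upper bounds come from Lemma 3. They therefore also bound the best power of $1/p$ in the worst-case oracle complexity. In particular, under Assumption 4 and for small step-sizes, the $\mathcal O(\epsilon^{-2})$ bound of [1] has a high-probability version with logarithmic dependence on $1/p$ for all problems if and only if $q=0$.

## V. Examples

We evaluate Theorem 1 for some common network models, with a sufficiently small common step-size $\alpha$.

**One unreliable link.** Let $n=2$, with $A(k)=I$ with probability $q\in(0,1)$ and $A(k)=J$ otherwise. Take the curvatures $b_1=L/200$ and $b_2=L$ in (4). By (A.9), the schedule $N(k)=\lceil(k+1)^\theta\rceil$ with $\theta=\alpha L/(8\ln(1/q))$ gives almost surely unbounded iterates. By Lemma 3, the same iterates converge to the optimum in mean square.

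**Independent link failures.** Take a connected undirected graph with edge connectivity $c_{\rm e}$. Let each link fail independently with probability $\phi\in(0,1)$, and use Metropolis weights. Then $\delta=1/n$ and $q=\phi^{c_{\rm e}}$. Thus $\theta^*$ equals $\alpha L/(c_{\rm e}\ln(1/\phi))$ up to factors depending only on $n$.

**Random gossip.** Take such a graph with $n\ge3$ and edge set $\mathcal E$. At each time, let the endpoints of one uniformly chosen edge average their states. Then $\delta=1/2$ and $q=1-c_{\rm e}/|\mathcal E|>0$. Polynomial growth is therefore necessary even on the complete graph.

**A finite pool of graphs.** The experiments of [1] draw each graph from a fixed pool. In that model $N(k)/\ln k\to\infty$ suffices if every graph in the pool is connected. One disconnected graph in the pool makes polynomial growth necessary.

## VI. Conclusions

Under the standard weight condition, any positive probability of disconnection forces fixed-step gradient tracking to use polynomially growing sample sizes in the worst case, even with bounded noise. For small step-sizes we bounded the critical exponent on each such network. We also determined its worst case asymptotically for general networks, and up to absolute constants for lazy networks with $\rho\ge3/4$.

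The lower bounds concern Algorithm 1 and do not cover other distributed methods. The exact dependence on $n$ and $\delta$ in (7) remains open. So does the worst case over undirected lazy networks, since the construction for Theorem 3 uses a directed cycle.

## Appendix A: Proofs of Section III

### A. Proof of Lemma 1

By (6), we can choose $s\in[1,2/\theta)$ with $p_0\operatorname{spr}(\Pi)^s>1$. Let $\ell=(\ell_x,\ell_v)$ be a complex left eigenvector of $\Pi$ whose eigenvalue $\zeta$ satisfies $|\zeta|=\operatorname{spr}(\Pi)>1$.

*Step 1: the noise excites the unstable mode.* Define the row vectors
$$c_j=\ell M(B_m)\cdots M(B_{j+1})Q(B_j),\qquad1\le j\le m.$$
By (5), their sum telescopes to $(\zeta-1)\ell_v$. Thus some $c_j$ is nonzero if $\ell_v\ne0$. If $\ell_v=0$, then $c_m=-\ell_x\boldsymbol\alpha\ne0$. In either case we may fix $j$ and a coordinate vector $e_i$ with $c_je_i\ne0$.

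The coefficient of $w_i(k)$ in $z(k+t)$ is
$$R(k,t)=M(A(k+t-1))\cdots M(A(k+1))Q(A(k))e_i.$$
It is independent of $\mathcal F(k)$, and its law does not depend on $k$. Write $R=(R_x,R_v)$.

*Step 2: moment growth.* Let $t=m-j+1+lm$. Consider the event that $A(0),\dots,A(t-1)$ lie successively in $\mathcal A_j,\dots,\mathcal A_m$ and then in $l$ copies of $\mathcal A_1,\dots,\mathcal A_m$. Its probability is at least $p_0^{l+1}$.

Given this event, the matrices remain independent. Since $M$ and $Q$ are affine, the conditional mean of $\ell R(0,t)$ is $\zeta^lc_je_i$. Jensen's inequality gives
$$\mathbb E\|R(0,t)\|^s\ge c\,(p_0|\zeta|^s)^l.$$
The identity $\boldsymbol\alpha R_v(0,t)=A(t)R_x(0,t)-R_x(0,t+1)$ implies
$$\|R(0,t)\|\le C\big(\|R_x(0,t)\|+\|R_x(0,t+1)\|\big).$$
Hence there is $\gamma>0$ such that $\mathbb E\|R_x(0,t)\|^s\ge e^{2\gamma t}$ for infinitely many $t$.

*Step 3: a tail bound.* There is $C_0>1$ with $\|R_x(0,t)\|\le C_0^t$ for all $t$. Integrating the tail gives
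$$
\mathbb E\|R_x(0,t)\|^s\le1+st\ln C_0\cdot\sup_{u\ge1}u^s\,\mathbb P(\|R_x(0,t)\|>u).
$$
Therefore there are $t_l\to\infty$ and $u_l\ge1$ such that
$$\mathbb P(\|R_x(0,t_l)\|>u_l)\ge e^{\gamma t_l}u_l^{-s}.\tag{A.1}$$
Since probabilities are at most one, $u_l\to\infty$. These sequences do not depend on the schedule.

The variable $w_i(k)$ is symmetric, with second moment $\nu^2/N(k)$ and fourth moment at most $3\nu^4/N(k)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(|w_i(k)|\ge\nu/(2\sqrt{N(k)})\big)\ge3/16.$$
By linearity, $x(k+t)=Z+R_x(k,t)w_i(k)$, where $w_i(k)$ is independent of $(Z,R_x(k,t),\mathcal F(k))$. For any scalar $w$, one of the two vectors $Z\pm R_xw$ has norm at least $\|R_x\||w|$. By symmetry and (A.1), for every $k$ and $l$,
$$
\mathbb P\Big(\|x(k+t_l)\|>\frac{\nu u_l}{2\sqrt{N(k)}}\,\Big|\,\mathcal F(k)\Big)\ge\frac3{32}e^{\gamma t_l}u_l^{-s}.\tag{A.2}
$$

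*Step 4: repeated trials.* Apply (A.2) at every nonnegative multiple $k$ of $t_l$ with $k<u_l^s$. There are at least $u_l^s/t_l$ such times, and at each of them $N(k)\le Cu_l^{s\theta}$. The event in (A.2) belongs to $\mathcal F(k+t_l)$, so successive conditioning gives
$$
\mathbb P\Big(\sup_k\|x(k)\|\le c\,u_l^{1-s\theta/2}\Big)\le\exp\Big(-\frac{3e^{\gamma t_l}}{32\,t_l}\Big)\longrightarrow0.
$$
Since $s\theta<2$, the threshold on the left tends to infinity. ∎

### B. Proof of Lemma 2

Let $A$ be doubly stochastic. Put $m=|S|$, $u=A\mathbf 1_S\in[0,1]^n$ and $\Delta=\sum_iu_i(1-u_i)$. We have $\sum_iu_i=m$ and $|u_i-u_j|\le u_i(1-u_j)+u_j(1-u_i)$. Summing over $i\ne j$ gives
$$
G(u)\le G(\mathbf 1_S)-\frac{2\Delta}{n^2}=G(\mathbf 1_S)\Big(1-\frac{\Delta}{m(n-m)}\Big).\tag{A.3}
$$
If all $a_{ii}\ge\delta$, then $u_i\ge\delta$ on $S$ and $1-u_i\ge\delta$ outside $S$. Hence
$$\Delta\ge\delta n\,|u-\mathbf 1_S|_1=2\delta\sum_{i\notin S,\,j\in S}a_{ij}.\tag{A.4}$$

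*Parts (i) and (ii).* For $x=\mathbf 1_S$, part (i) holds by definition, and part (ii) follows from (A.3) and (A.4).

Any $x\in\mathbb R^n$ can be written as $t_0\mathbf 1+\sum_{j\ge1}t_j\mathbf 1_{S_j}$, with nested sets $S_j$ and $t_j\ge0$ for $j\ge1$. Nesting gives the equality $G(x)=\sum_{j\ge1}t_jG(\mathbf 1_{S_j})$. Both $G(Ax)$ and $|Ax-x|_1$ are seminorms of $x$ that vanish on $\mathbf 1$. The triangle and Minkowski inequalities now prove both parts for $d=1$.

For general $d$, the Euclidean norm of a vector is a constant multiple of the mean absolute value of its projection on a uniformly random direction. Apply the scalar result to each projection and average, using Minkowski's integral inequality for (i).

*Part (iii).* Let $a=(I-J)\mathbf 1_S$. Then $\|a\|^2=m(n-m)/n$ and $\Delta=m-\|u\|^2=\|a\|^2-\|Aa\|^2$. For $A=A(0)$, the variable $Y=\Delta/\|a\|^2$ lies in $[0,1]$ and has mean at least $1-\rho_1^2$. By (A.3) and convexity,
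$$\big(G(u)/G(\mathbf 1_S)\big)^s\le(1-Y/n)^s\le1-Y+e^{-s/n}.$$
Taking expectations proves (iii).

*Part (iv).* If $A\notin\mathcal C_S$, then (A.4) gives $\Delta\ge2\delta^2$, and so $G(u)/G(\mathbf 1_S)\le1-8\delta^2/n^2$. On $\mathcal C_S$, which has probability at most $q$, the ratio is one. ∎

### C. Proof of Lemma 3

We drop the index $k$ and mark time $k+1$ by a superscript $+$. Let $\|\cdot\|_{s,A}$ be the $L^s$ norm over $A(k)$ alone, with $\mathcal F(k)$ and $w(k)$ held fixed. Each of (C1)–(C3) implies $\beta<1$.

Averaging (3) shows that $\bar v=\frac1n\sum_i\nabla f_i(x_i)$, so $\|\bar v-\nabla F(\bar x)\|\le L|\tilde x|_1$. Define
$$g=\|\nabla F(\bar x)\|,\qquad e=\bar v-\nabla F(\bar x)+\frac1{n\bar\alpha}\sum_i\alpha_i\tilde v_i.$$
Then
$$\bar x^+=\bar x-\bar\alpha(\nabla F(\bar x)+e)-\frac1n\sum_i\alpha_iw_i,$$
which does not depend on $A(k)$.

*Step 1: the disagreement.* In each case we construct a function $W$ of the state, with $W\ge c\|\tilde x\|$, such that
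$$
\|e\|\le\chi W,\qquad\|W^+\|_{s,A}\le\lambda_1W+\lambda_2g+C\|w\|,\qquad\Lambda\triangleq\lambda_1+\chi\lambda_2<1.\tag{A.5}
$$

For (C1) and (C2), let $W=|\tilde v|_2+\kappa L|\tilde x|_2$, with $\kappa\ge1$ chosen below. Here $\chi=1$ and the last sum in $e$ vanishes. Hence $\|e\|\le W$ and $|v|_2\le W+g$. By (3) and Lipschitz continuity,
$$
W^+\le|A\tilde v|_2+\kappa\beta|\tilde v|_2+L\big(\kappa|A\tilde x|_2+|(A-I)\tilde x|_2\big)+\beta(W+g)+C\|w\|.
$$
Since $|A\tilde x|_2\le|\tilde x|_2$ and $\mathbb E|A\tilde x|_2^2\le\rho_1^2|\tilde x|_2^2$, the $L^s$ norm of $|A\tilde x|_2$ is at most $\rho_1^{2/s}|\tilde x|_2$. The same holds for $\tilde v$.

Under (C1), use $|(A-I)\tilde x|_2\le2|\tilde x|_2$ and take $\kappa=\sqrt{2/\beta}$. Then (A.5) holds with
$$\lambda_1=\rho_1^{2/s}+\sqrt{2\beta}+\beta,\qquad\lambda_2=\beta.$$

Under (C2), the matrix $2A-I$ is doubly stochastic. The parallelogram law therefore gives $|A\tilde x|_2^2+|(A-I)\tilde x|_2^2\le|\tilde x|_2^2$. Consequently,
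$$
|(A-I)\tilde x|_2\le\sqrt{2|\tilde x|_2\big(|\tilde x|_2-|A\tilde x|_2\big)}\le\frac\kappa2\big(|\tilde x|_2-|A\tilde x|_2\big)+\frac{|\tilde x|_2}\kappa.
$$
With $\kappa=\beta^{-1/3}$, (A.5) holds with
$$\lambda_1=\tfrac12(1+\rho_1^{2/s})+\beta^{2/3}+\beta,\qquad\lambda_2=\beta.$$

Under (C3), let $W=G(v)+\kappa LG(x)$ with $\kappa=2n/\delta$. Then $\|e\|\le LG(x)+\chi G(v)\le\chi W$ and $|v|_1\le W+g$. From (3),
$$
\begin{aligned}
G(x^+)&\le G(Ax)+2\alpha_{\max}|v|_1+C\|w\|,\\
G(v^+)&\le G(Av)+2L|Ax-x|_1+2\beta|v|_1+C\|w\|.
\end{aligned}
$$
Lemma 2(ii) and $2(\kappa+1)\le5n/\delta$ give
$$
W^+\le G(Av)+\frac{\kappa L}2\big(G(x)+G(Ax)\big)+\frac{5n\beta}\delta(W+g)+C\|w\|.
$$
By Lemma 2(i), (A.5) holds with $\lambda_2=5n\beta/\delta$ and $\lambda_1=\frac12(1+\gamma_s)+\lambda_2$.

*Step 2: a drift inequality.* This is a small-gain argument in the spirit of [3], carried out in $L^s$. Since $\bar\alpha L\le1$, smoothness gives
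$$F(\bar x^+)\le F(\bar x)-\frac{\bar\alpha}2g^2+\frac{\bar\alpha}2\big(\chi W+C\|w\|\big)^2.$$
Set $r=s/2$ and
$$V=W^2+\frac{2\lambda_2}{\chi\bar\alpha}\big(F(\bar x)-F^*\big).$$
By Cauchy–Schwarz, $(\lambda_1W+\lambda_2g)^2\le\Lambda(\lambda_1W^2+\lambda_2g^2/\chi)$. Minkowski's inequality in $L^r$ then yields
$$
\|V^+\|_{r,A}\le V-(1-\Lambda)\Big(W^2+\frac{\lambda_2}\chi g^2\Big)+C\|w\|\big(W+g+\|w\|\big).
$$
Absorbing the cross terms by Young's inequality, we obtain
$$\|V^+\|_{r,A}\le V-c(W^2+g^2)+C\|w\|^2.\tag{A.6}$$
Strong convexity has not been used so far.

*Step 3: convergence.* Hoeffding's inequality, applied to each coordinate, gives
$$\mathbb P\big(\|w(k)\|>u\mid\mathcal F(k)\big)\le2nd\exp\Big(-\frac{N(k)u^2}{2nd\nu^2}\Big).\tag{A.7}$$
Thus, for finite $r\ge1$, the conditional $L^r$ norm of $\|w(k)\|^2$ is at most $Cr/N(k)$.

Strong convexity gives $g^2\ge2\eta(F(\bar x)-F^*)$ and $\|x-\mathbf 1\otimes x^*\|^2\le CV$. Hence, for some $c_0\in(0,1)$,
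$$\|V^+\|_{r,A}\le(1-c_0)V+C\|w\|^2.\tag{A.8}$$

If $s<\infty$, it follows that
$$\|V(k+1)\|_{L^r}\le(1-c_0)\|V(k)\|_{L^r}+C/N(k).$$
Therefore $\|V(k)\|_{L^r}\to0$ whenever $N(k)\to\infty$, which gives mean-square convergence. If $\sum_kN(k)^{-r}<\infty$, then Young's convolution inequality gives $\sum_k\mathbb EV(k)^r<\infty$, so $V(k)\to0$ a.s.

If $s=\infty$, then (A.8) holds pathwise. When $N(k)/\ln k\to\infty$, (A.7) and the Borel–Cantelli lemma give $w(k)\to0$ a.s. Hence $V(k)\to0$ a.s. ∎

### D. Proof of Theorem 1

*Part (i).* By Lemma 2(iv), the bound on $\beta$ implies (C3) with $s=\infty$.

*The upper bound in (7).* Let $\theta$ be the right side of (7) and let $s=2/\theta$. As $\beta\to0$ we have $s\to\infty$, and Lemma 2(iv) gives
$$1-\gamma_s\ge1-(q+o(1))^{\theta/2}=(20.5+o(1))\,\chi n\beta/\delta.$$
Thus (C3) holds for small $\beta$, and Lemma 3 gives $\theta^*\le\theta$.

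*The lower bound in (7).* Fix $S$ with $q_S>0$ and put
$$\sigma=\frac{|S|(n-|S|)}{n^2},\qquad\mu=\frac\sigma{50},\qquad t=\frac5\sigma,\qquad\omega=\alpha_{\min}L.$$
In (4), take $b_i=\mu L$ on $S$ and $b_i=L$ elsewhere. Rescaling $v$ by $1/L$, we may assume $L=1$. With $D=\boldsymbol\alpha/\alpha_{\min}$, we then have $M(A)=M_0(A)-\omega\Gamma$, where
$$
M_0(A)=\begin{pmatrix}A&0\\H(A-I)&A\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0&D\\0&HD\end{pmatrix}.
$$

*Step 1: a long failure of the cut.* Let $B=\mathbb E[A(0)\mid A(0)\in\mathcal C_S]$. This matrix is doubly stochastic, has a positive diagonal and commutes with $H$. Its powers converge geometrically to the matrix $P$ that averages over each connected component of its graph. Each component lies in $S$ or in its complement. Therefore
$$
M_0(B)^k=\begin{pmatrix}B^k&0\\kH(B-I)B^{k-1}&B^k\end{pmatrix}\longrightarrow\Pi_0\triangleq\begin{pmatrix}P&0\\0&P\end{pmatrix}.
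$$
Let $T=\lfloor t/\omega\rfloor$. We claim that, as $\omega\to0$,
$$M(B)^T\longrightarrow\Phi\triangleq e^{-t\Pi_0\Gamma\Pi_0}\Pi_0,$$
where the superscript $T$ denotes a power throughout this proof.

Indeed, the eigenvalue one of $M_0(B)$ is semisimple, and the other eigenvalues lie in the open unit disc. Let $\Pi_\omega$ be the Riesz projection of $M(B)$ for the eigenvalues near one. The resolvent formula [17, Ch. II] gives $\Pi_\omega=\Pi_0+\mathcal O(\omega)$ and $M(B)^T(I-\Pi_\omega)\to0$. Moreover,
$$\Pi_\omega(M_0(B)-I)\Pi_\omega=(\Pi_\omega-\Pi_0)(M_0(B)-I)(\Pi_\omega-\Pi_0)=\mathcal O(\omega^2).$$
Hence $M(B)^T\Pi_\omega=(I-\omega\Pi_0\Gamma\Pi_0+\mathcal O(\omega^2))^T\Pi_\omega\to\Phi$, as claimed.

*Step 2: reconnection.* Let $\bar A=\mathbb EA(0)$. By Jensen's inequality, $\|\bar A-J\|\le\rho_1<1$. The second component of $M_0(\bar A)^m(x,v)$ is
$$\bar A^mv+\sum_{j=0}^{m-1}\bar A^{m-1-j}H(\bar A^{j+1}-\bar A^j)x.$$
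By dominated convergence, $M_0(\bar A)^m$ converges as $m\to\infty$ to the map
$$\Psi(x,v)=\big(Jx,\ J(v-Hx)+JHJx\big).$$

*Step 3: the overshoot.* Let $\bar b=\frac1n\sum_ib_i$ and $z^0=(\mathbf 1,\bar b\mathbf 1)$. Let $\hat d_i\ge1$ be the average of the diagonal of $D$ over the component containing $i$. Then $\Phi z^0=(x,v)$ is the value at time $t$ of the solution of
$$\dot x_i=-\hat d_iv_i,\qquad\dot v_i=-b_i\hat d_iv_i$$
started at $z^0$. Explicitly,
$$v_i=\bar b\,e^{-b_i\hat d_it},\qquad x_i=1-\bar b\,\frac{1-e^{-b_i\hat d_it}}{b_i}.$$
Since $v_i-b_ix_i=\bar b-b_i$ has mean zero, $\Psi\Phi z^0=\bar x\,z^0$.

To bound $\bar x$, keep only the subtracted terms with $i\in S$, and use $\bar b\ge1-|S|/n$. This gives
$$\bar x\le1-\sigma\frac{1-e^{-\mu t}}\mu\le1-\sigma t\Big(1-\frac{\mu t}2\Big)=-3.75.$$
Thus $\operatorname{spr}(\Psi\Phi)\ge3.75$. The spectral radius is continuous, so we can fix $m$ such that, for all sufficiently small $\omega$,
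$$\operatorname{spr}\big(M(\bar A)^mM(B)^T\big)>3.5>e^{5/4}.$$

*Step 4: conclusion.* Apply Lemma 1 to $T$ copies of $\mathcal C_S$ followed by $m$ copies of the set of all matrices. Then $p_0=q_S^T\ge q_S^{t/\omega}$. For
$$\theta=\frac{\sigma\,\alpha_{\min}L}{2\ln(1/q_S)},\tag{A.9}$$
we have $p_0^{\theta/2}\ge e^{-5/4}$, and $\theta<2$ for small $\omega$. Hence (6) holds. Choosing $S$ with $q_S=q$ and using $\sigma\ge1/(2n)$ proves the lower bound in (7).

*Part (ii).* Given arbitrary step-sizes, repeat the construction with $L$ replaced by a constant $L'\le L$ for which $\alpha_{\min}L'$ is sufficiently small. The resulting costs are still $L$-smooth, and Lemma 1 applies. ∎

### E. Proof of Corollary 1

Since the solution set is bounded, the sublevel set $\{F\le F^*+1\}$ has a finite diameter $R$. Convexity along a ray from a minimizer gives $g\ge\min\{F(\bar x)-F^*,1\}/R$. Thus (A.6) implies
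$$\|V^+\|_{r,A}\le V-\psi(V)+C\|w\|^2,\qquad\psi(V)=c\min\{V^2,1\},$$
where we may take $c\le1$.

Suppose $s<\infty$. With $\varepsilon_k=C/N(k)$, Minkowski's inequality and (A.7) give
$$\mathbb E[(V^+)^r\mid\mathcal F(k)]\le(V-\psi(V)+\varepsilon_k)^r.$$
If $\psi(V)\ge2\varepsilon_k$, the right side is at most $V^r-(\psi(V)/2)^r$. Otherwise, for large $k$, we have $V\le C\sqrt{\varepsilon_k}$. The right side is then at most $V^r+C\varepsilon_k^{(r+1)/2}$, while $(\psi(V)/2)^r\le\varepsilon_k^{(r+1)/2}$. In both cases, for large $k$,
$$\mathbb E[(V^+)^r\mid\mathcal F(k)]\le V^r-(\psi(V)/2)^r+C\varepsilon_k^{(r+1)/2}.$$
The last term is summable by hypothesis, and each $V(k)$ is a bounded random variable. Summing expectations gives $\sum_k\mathbb E\,\psi(V(k))^r<\infty$. Hence $V(k)\to0$ a.s.

If $s=\infty$, then almost surely $V(k+1)\le V(k)-\psi(V(k))+o(1)$. Fix $u>0$. For large $k$, the sequence decreases by at least $\psi(u)/2$ whenever it exceeds $u$, and never increases by more than $u$ in one step. Thus $\limsup_kV(k)\le2u$, and $u$ is arbitrary. ∎

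## Appendix B: Proofs of Section IV

Suppose that $H=LI$ and $\boldsymbol\alpha=\alpha I$. If $\lambda$ is an eigenvalue of $B$, then (5) shows that $M(B)$ has the eigenvalues
$$\zeta_\pm=\lambda-\frac\beta2\pm\sqrt{\frac{\beta^2}4+\beta(1-\lambda)}.\tag{B.1}$$
This modal decomposition is standard for fixed networks; see, e.g., [16].

### A. Proof of Theorem 2

The right side of (8) is less than one. For every larger $\theta\le1$, condition (C1) holds with $s=2/\theta$. Lemma 3 gives the upper bound.

For the lower bound, let $B$ be the permutation matrix that swaps agents 1 and 2. Let $A(0)=B$ with probability $\rho^2$, and $A(0)=J$ otherwise. Then $\mathbb E[A(0)^TA(0)]-J=\rho^2(I-J)$, so $\rho_1=\rho$.

Take $H=LI$. Formula (B.1) with $\lambda=-1$ gives $\operatorname{spr}(M(B))\ge1+\sqrt{2\beta}$. Lemma 1, with $m=1$ and $\mathcal A_1=\{B\}$, yields $\theta^*\ge\theta$ for every $\theta\in(0,2)$ with $\rho^\theta(1+\sqrt{2\beta})>1$. This proves the lower bound in (8) and the last assertion. ∎

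### B. Proof of Theorem 3

*Upper bound.* For $\theta=3\beta^{2/3}/\ln(1/\rho)$ and small $\beta$, we have $\theta\le1$ and
$$1-\rho^\theta=1-e^{-3\beta^{2/3}}>2\beta^{2/3}+4\beta.$$
So (C2) holds with $s=2/\theta$. This settles the case $n>\beta^{-1/3}$.

If $n\le\beta^{-1/3}$, take $\theta=41n\beta/\ln(1/\rho)$ and $s=2/\theta$. As $\beta\to0$, we have $\theta\to0$ and $s/n\to\infty$, uniformly in such $n$. Lemma 2(iii) gives
$$1-\gamma_s\ge1-(\rho^2+o(1))^{\theta/2}=(41+o(1))\,n\beta.$$
So (C3) holds for small $\beta$, with $\delta=1/2$ and $\chi=1$.

*Lower bound.* Let $p_0=(4\rho^2-1)/3$. Since $\rho^2\in[1/3,1]$, we have $p_0\ge\rho^4$. Given a lazy doubly stochastic matrix $B$, let $A(0)=B$ with probability $p_0$, and $A(0)=(I+J)/2$ otherwise. This network is lazy, and
$$\rho_1^2\le p_0+(1-p_0)/4=\rho^2.$$

For $n\le25$, choose $B=I$. Then Assumption 4 holds and $q=p_0$. For small $\beta$, (7) gives
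$$\theta^*\ge\frac\beta{16n\ln(1/\rho)}\ge10^{-4}\frac{n\beta}{\ln(1/\rho)}.$$

For $n\ge26$, put $m=\min\{n,\lceil\beta^{-1/3}\rceil\}$. For small $\beta$ we have $26\le m\le2\beta^{-1/3}$. Let $\Sigma$ be the permutation matrix of a cycle on $m$ agents, and set
$$\sigma=\sin\frac\pi m,\qquad\varepsilon=\frac\beta{16\sigma^3},\qquad B=(1-\varepsilon)I+\varepsilon\Sigma.$$
Since $\sigma\ge2/m$, we have $\varepsilon\le1/16$, so $B$ is lazy. Its eigenvalue $\lambda=1-\varepsilon(1-e^{2\pi\mathrm i/m})$ satisfies
$$\operatorname{Re}(1-\lambda)=2\varepsilon\sigma^2=\frac\beta{8\sigma},\qquad|1-\lambda|=2\varepsilon\sigma.$$

Take $H=LI$. The radicand in (B.1) has nonnegative real part and modulus at least $2\beta\varepsilon\sigma$. Its principal square root therefore has real part at least $\sqrt{\beta\varepsilon\sigma}=\beta/(4\sigma)$. Using $\sigma\le\pi/m$ and $m>8\pi$, we obtain
$$\operatorname{spr}(M(B))\ge\operatorname{Re}\zeta_+\ge1+\frac\beta{8\sigma}-\frac\beta2\ge1+\frac{m\beta}{16\pi}.$$
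For small $\beta$, Lemma 1 with the single set $\{B\}$ gives
$$\theta^*\ge\frac{\ln(1+m\beta/(16\pi))}{2\ln(1/\rho)}\ge\frac{m\beta}{64\pi\ln(1/\rho)}.$$
Finally, $m\beta\ge\min\{n\beta,\beta^{2/3}\}$. All smallness conditions on $\beta$ above depend only on $\rho$. ∎

### C. Proof of Theorem 4

(i) Use $s$, $t_l$ and $u_l$ from Appendix A.A, and set $p_l=\frac3{32}u_l^{-s}$. We may assume that $K=K(\epsilon,p_l)$ is finite. Then $\mathbb P(\|x(K+t_l)\|>\epsilon)\le p_l$, whereas the right side of (A.2) exceeds $p_l$. Applying (A.2) with $k=K$ therefore forces $\nu u_l/(2\sqrt{N(K)})<\epsilon$. Since $2/s>\theta$,
$$\mathrm{OC}(\epsilon,p_l)\ge N(K)>\frac{\nu^2u_l^2}{4\epsilon^2}=c\,\epsilon^{-2}p_l^{-2/s}\ge c\,\epsilon^{-2}p_l^{-\theta}.$$

(ii) Take $\tau\in(1-c_0,1)$, with $c_0$ from (A.8).

If $s<\infty$, then (A.7) and (A.8) give $\|V(k)\|_{L^{s/2}}\le C\tau^k$. By Markov's inequality, the failure probability at time $k$ is at most $(C\tau^k/\epsilon^2)^{s/2}$. This is at most $p$ once $\tau^{-k}\ge C\epsilon^{-2}p^{-2/s}$.

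If $s=\infty$, then (A.8) holds pathwise. Hence $\|V(k)\|_{L^r}\le Cr\tau^k$ for all finite $r\ge1$, with $C$ independent of $r$. Markov's inequality with $r=1+\ln(1/p)$ shows that the failure probability is at most $p$ once $\tau^{-k}\ge C\epsilon^{-2}\ln(1/p)$.

In both cases, $\sum_{k\le K}N(k)=\mathcal O(\tau^{-K})$ completes the proof. ∎
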